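# Half a Gradient per Sample: A Threshold for High-Dimensional Gradient-Free Finite-Sum Optimization with Fresh Gaussian Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient-free proximal methods of Huang et al. (2019) sample $n^{2/3}$ of the $n$ components per iteration. They probe each sample along either one Gaussian direction or all $d$ coordinates. We ask how many directions per sample are needed to improve the exponent $2/3$. In our model, a call evaluates a uniformly random component at a chosen point and once along each of $k$ fresh Gaussian directions. Let $\delta=(2k-d)_+/d$. For $L$-smooth components with bounded gradients, initial gap $\Delta$ and $d/4\le k\le d$, the optimal number of calls for reaching squared stationarity $\epsilon$ is
$$\min\{n^{2/3},\sqrt{n/\delta}\}\cdot L\Delta/\epsilon$$
up to logarithmic factors, provided that $\epsilon$ is small and that the gradient bound and the dimension are large. Thus no algorithm in this model improves the exponent $2/3$ with $d/2$ directions, whereas $0.51d$ directions give the exponent $1/2$. The lower bound needs no regularizer and holds for every smoothing radius. The faster algorithm compares two visits to a component on the intersection of their random subspaces.

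## 1 Introduction

Gradient-free proximal methods use function values to solve
$$\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where each $f_i$ is smooth and possibly nonconvex, and $\psi$ is a known proper closed convex function.

Huang et al. (2019) proposed ZO-ProxSVRG and ZO-ProxSAGA for this problem. Each method comes with a Gaussian estimator (GauSGE), which uses one direction, and a coordinate estimator (CooSGE), which uses $d$. All four guarantees take mini-batches of size $n^{2/3}$, and the CooSGE versions are the better ones in both theory and experiments.

Later methods reduced $n^{2/3}$ to $\sqrt n$ by measuring the same component along the same directions at two points. With fresh random directions this cancellation is unavailable. One can still take $k>1$ directions per sample, which divides the variance of GauSGE by $k$. This suggests that, once $k$ is proportional to $d$, its value should only affect constants.

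We show that it affects the exponent of $n$. Two random $k$-dimensional subspaces intersect nontrivially exactly when $k>d/2$, and this determines the complexity. Throughout, we write
$$\delta=\frac{(2k-d)_+}{d},\qquad b_*=\min\{n^{2/3},\sqrt{n/\delta}\},\qquad\Lambda=\log_2(2n),$$
with $b_*=n^{2/3}$ when $\delta=0$.

**Table 1.** Leading terms of the number of function evaluations, with $L\Delta=1$. The last two rows assume condition (4) and omit logarithms.

| Reference | Access to a sampled component | Evaluations |
|---|---|---|
| Huang et al. (2019) | GauSGE | guarantee has a floor $O(d\sigma^2)$ |
| Huang et al. (2019) | CooSGE | $O(d^2n^{2/3}/\epsilon)$ |
| Zhang and Tang (2026) | random directions | $O(dn^{2/3}/\epsilon)$ |
| Fang et al. (2018), Ji et al. (2019) | same directions at two points | $O(d\sqrt n/\epsilon)$ |
| This paper | $k$ fresh directions, $d/4\le k\le d/2$ | $\tilde\Theta(dn^{2/3}/\epsilon)$ |
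| This paper | $k$ fresh directions, $d/2<k\le d$ | $\tilde\Theta(d\min\{n^{2/3},\sqrt{n/\delta}\}/\epsilon)$ |

### Main Contributions

- In the high-dimensional, high-accuracy regime (4), we prove that every algorithm with random components and $k\le d$ fresh Gaussian directions needs $\Omega(b_*L\Delta/(\epsilon\Lambda^3))$ calls. Memory, computation and smoothing radii are unrestricted.
- For $k\ge d/4$ and a small smoothing radius, we give proximal algorithms that match this bound up to logarithms.
- In the same regime, the two bounds describe the whole transition. If $2k-d=dn^{-\rho}$, the optimal exponent of $n$ is $\min\{2/3,(1+\rho)/2\}$.

## 2 Related Works

Ghadimi, Lan and Zhang (2016) studied a zeroth-order proximal stochastic method for (1). Liu et al. (2018) combined SVRG with an estimator that averages several random directions. Fang et al. (2018) and Ji et al. (2019) obtained the factor $\sqrt n$ with recursive estimators. The closest algorithm to our setting is ZIVR (Zhang and Tang 2026). It removes the GauSGE floor with $O(dn^{2/3}/\epsilon)$ evaluations, using the projection updates of SEGA and JacSketch (Hanzely et al. 2018; Gower et al. 2021). Our first algorithm is a variant of these methods, and we claim no novelty for its rate. Our second uses several time scales, as does nested variance reduction (Zhou, Xu and Gu 2018).

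On the lower-bound side, Duchi et al. (2015) studied multi-point feedback for convex problems. Arjevani et al. (2020) studied finite sums whose indices are hidden. Peng, Tang and Jia (2026) proved that $\Omega(n+\sqrt nL\Delta/\epsilon)$ gradient calls are necessary for individually smooth components, by hiding each step of a chain in component noise. Xia and Yuan (2026) proved joint dimension and accuracy bounds for function values, using a chain coupled to a separate workspace.

We use both of these last devices, together with the chain and truncation arguments of Carmon et al. (2020) and Arjevani et al. (2023). None of these bounds exhibits a threshold in $k$. Ours comes from noise that is renewed at every dyadic time scale, and from counting the nearly common directions of two visits.

## 3 Zeroth-Order Gradient Estimators Revisited

A **$k$-direction call** works as follows. The algorithm names a point $x$ and a radius $\mu>0$. The oracle draws a uniform index $i\in[n]$ and directions $u_1,\dots,u_k\sim\mathcal N(0,I_d)$, independently of each other and of the past. It returns the index, the directions and the exact values
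$$f_i(x),\quad f_i(x+\mu u_1),\ \dots,\ f_i(x+\mu u_k).$$
For $k=1$ this supplies one GauSGE. For $k=d$ and $\mu\to0$ it determines $\nabla f_i(x)$, as CooSGE does.

Our lower bound allows stronger, **extended calls**. All indices and directions, including future ones, are disclosed in advance. In each call the algorithm names two base points $x,x'$ and, for each $l$, one point $x+\mu_lu_l$ or $x'+\mu_lu_l$ with any real $\mu_l$. It then receives $f_i$ at these $k+2$ points. This includes an inner step of ZO-ProxSVRG with independent directions at the iterate and at the snapshot. It does not include using a direction twice.

For the algorithms, assume $d\ge8$ and $d/4\le k\le3d/4$. If $k$ is larger we keep $\lfloor3d/4\rfloor$ directions, which reduces $\delta$ by a factor of at most four. Let $U=[u_1,\dots,u_k]$, and let $P_U$ project onto its range. With $Y_l=(f_i(x+\mu u_l)-f_i(x))/\mu$, define
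$$\hat g=U(U^\top U)^{-1}Y.$$
The lemmas below use Assumptions 1 and 2 of Section 5.

**Lemma 1.** *The error $\|\hat g-P_U\nabla f_i(x)\|$ is bounded by a function of $U$ alone, whose second moment is at most $\varrho^2:=2L^2\mu^2d^3$.*

## 4 Proximal Stochastic Methods with Random Subspaces

Both methods run in epochs of $M$ steps
$$x_{t+1}=\mathrm{Prox}_{\eta\psi}(x_t-\eta v_t),\qquad \eta=\frac1{4L},\qquad 0\le t<M.$$
Each epoch starts at the last point of the preceding one. The output is chosen uniformly from the points at which a step was taken.

An epoch begins with a **snapshot**. Set $\phi_1=\dots=\phi_n=0$ and make $\lceil4n\ln(2+200\sigma^2/\epsilon)\rceil$ calls at $x_0$. After a call with index $i$, replace $\phi_i$ by $(I-P_U)\phi_i+\hat g$. Let $\bar\phi$ be the average of the final table.

### 4.1 The Projection Method

**Algorithm 1.** Take $M=\lceil n^{1/3}\rceil$ and $b=8M^2$. At step $t$, make $b$ calls at $x_t$ and set
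$$v_t=\bar\phi+\frac d{kb}\sum_{\text{calls}}(\hat g-P_U\phi_i).$$

### 4.2 The Intersection Method

Suppose that $\delta>0$. Two calls with the same index then measure both gradients on a common subspace of dimension $\delta d$. Such coincidences are rare between consecutive iterates, so we also collect them between windows of iterates.

Put $\pi_\ell=8\cdot2^\ell\sqrt{\Lambda/(n\delta)}$, and let $\ell_*$ be the least $\ell\ge0$ with $\pi_\ell>1/2$. Define the windows $I(\ell,c)=\{(c-1)2^\ell+1,\dots,c2^\ell\}$, with the convention $x_t=x_0$ for $t<0$.

A **level-$\ell$ stream** on a window $I$ makes a Poisson number of calls at $x_t$ for each $t\in I$, with mean $-n\ln(1-\pi_\ell)/|I|$. For every index that occurs, it retains one of that index's calls uniformly at random. Hence the indices occur independently with probability $\pi_\ell$, and each retained call has a uniform time in $I$.

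**Algorithm 2.** Take $M=2^{\ell_*}$.

1. For $0\le\ell<\ell_*$ and $0\le c<M/2^\ell$, job $(\ell,c)$ runs two level-$\ell$ streams of its own, on $I(\ell,c)$ and on $I(\ell+1,\lfloor c/2\rfloor)$.
2. At time $c2^\ell$, the job uses the retained calls of its two streams to return
$$E_{\ell,c}=\frac1{n\pi_\ell^2\delta}\sum_{i\text{ in both streams}}P_{\mathrm{range}(U_i)\cap\mathrm{range}(U_i')}(\hat g_i-\hat g_i').\tag{2}$$
3. Step $t$ uses $v_t=\bar\phi+\sum_{\ell<\ell_*}E_{\ell,\lfloor t/2^\ell\rfloor}$.

**Lemma 2.** *In every epoch,*
$$\sum_{t<M}\mathbb E\|v_t-\nabla f(x_t)\|^2\le L^2\sum_{t<M}\mathbb E\|x_{t+1}-x_t\|^2+M\nu.\tag{3}$$
*Here $\nu=3\epsilon/200+40\varrho^2$ for Algorithm 1, and $\nu=3\epsilon/200+40\varrho^2\Lambda^2/\delta^2$ for Algorithm 2.*

**Remark 1.** Doubling a window quadruples the expected number of coincidences. This pays for the fourfold growth of its squared diameter, so all levels have the same cost per step up to a constant.

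## 5 Complexity Analysis

We use the two assumptions and the accuracy criterion of Huang et al. (2019).

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f_i(x)\|\le\sigma$ for all $i$ and $x$.

The starting point $x_0$ satisfies $F(x_0)-\inf F\le\Delta$. The gradient mapping is $g_\eta(x)=(x-\mathrm{Prox}_{\eta\psi}(x-\eta\nabla f(x)))/\eta$. When $\psi=0$, it equals $\nabla f(x)$ for every $\eta$.

**Definition 1.** A random point $x$ is $\epsilon$-accurate if $\mathbb E\|g_\eta(x)\|^2\le\epsilon$.

### 5.1 Upper Bounds

**Theorem 1.** *Let $d\ge8$, $d/4\le k\le3d/4$ and $\Lambda'=\log(2n+\sigma^2/\epsilon)$. Run $\lceil28L\Delta/(\epsilon M)\rceil$ epochs.*

1. *If $\mu\le\sqrt\epsilon/(50Ld^{3/2})$, Algorithm 1 is $\epsilon$-accurate and makes $O(\Lambda'(n+n^{2/3}L\Delta/\epsilon))$ calls.*
2. *If $\delta>0$ and $\mu\le\delta\sqrt\epsilon/(50L\Lambda d^{3/2})$, Algorithm 2 is $\epsilon$-accurate and makes $O(\Lambda'(n+\sqrt{\Lambda n/\delta}\,L\Delta/\epsilon))$ calls in expectation.*

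By discarding directions, the same orders of call complexity hold for $3d/4<k\le d$.

### 5.2 Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $1\le k\le d$, and suppose that*
$$\sigma^2\ge\max\{L\Delta,n\epsilon\},\qquad\frac{L\Delta}\epsilon\ge C\sqrt n,\qquad d\ge C\sqrt n\,\frac{L\Delta}\epsilon\,\ln(2d).\tag{4}$$
*Consider a randomized algorithm that uses extended $k$-direction calls and is $\epsilon$-accurate on every instance with $\psi=0$, gap at most $\Delta$, and Assumptions 1 and 2. On some such instance, its expected number of calls is at least*
$$c\,\frac{b_*}{\Lambda^3}\cdot\frac{L\Delta}\epsilon.$$

**Remark 2.** Under (4), the additive term $n$ in Theorem 1 is dominated. The optimal number of calls is therefore $\tilde\Theta(b_*L\Delta/\epsilon)$ for all $d/4\le k\le d$. Going from $k=d/2$ to $k=0.51d$ costs two percent more evaluations per call and saves a factor $n^{1/6}$ overall, up to logarithms.

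**Remark 3.** Under (4), the exponent $2/3$ remains necessary at $k=d/2$, and up to $2k-d=dn^{-1/3}$. In this range two visits have many nearly common directions, and the matrix of all their directions is singular or nearly so. The proof must therefore count its small singular values at every scale.

*All proofs are in the supplementary materials.*

## 6 Conclusions

With random components and fresh Gaussian directions, and in regime (4), the exponent $2/3$ can be improved only if each call measures more than half of a gradient. For $k\ge d/4$ we determined the possible gain up to logarithms. For $k=o(d)$, Theorem 2 remains valid, but we do not claim that it is tight. We also leave open the exact logarithmic factors and the behavior in low dimension.

## References

- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
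- Arjevani, Y.; Daniely, A.; Jegelka, S.; and Lin, H. 2020. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.* 184.
- Davidson, K., and Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Duchi, J.; Jordan, M.; Wainwright, M.; and Wibisono, A. 2015. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory* 61.
- Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ghadimi, S.; Lan, G.; and Zhang, H. 2016. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.* 155.
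- Gower, R.; Richtárik, P.; and Bach, F. 2021. Stochastic quasi-gradient methods: variance reduction via Jacobian sketching. *Math. Program.* 188.
- Hanzely, F.; Mishchenko, K.; and Richtárik, P. 2018. SEGA: variance reduction via gradient sketching. *NeurIPS*.
- Huang, F.; Gu, B.; Huo, Z.; Chen, S.; and Huang, H. 2019. Faster gradient-free proximal stochastic methods for nonconvex nonsmooth optimization. *AAAI*; arXiv:1902.06158.
- Ji, K.; Wang, Z.; Zhou, Y.; and Liang, Y. 2019. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*.
- Liu, S.; Kailkhura, B.; Chen, P.-Y.; Ting, P.; Chang, S.; and Amini, L. 2018. Zeroth-order stochastic variance reduction for nonconvex optimization. *NeurIPS*.
- Peng, Y.; Tang, Z.; and Jia, W. 2026. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
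- Xia, Y., and Yuan, X.-T. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Zhang, S., and Tang, Y. 2026. ZIVR: an incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.
- Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## Supplementary Materials

**Notations.** The letter $C$ denotes an absolute constant that may change from line to line. The constant in (4) is chosen last. Bounds on second derivatives hold almost everywhere, which suffices because all our functions have locally Lipschitz gradients.

We use two standard facts.

**(G1)** If $W$ is an $m\times p$ standard Gaussian matrix, then $\|W\|\le\sqrt m+\sqrt p+t$ except with probability $e^{-t^2/2}$. If $p\le m$, then $s_{\min}(W)\ge\sqrt m-\sqrt p-t$ except with the same probability (Davidson and Szarek 2001, Theorem II.13).

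**(G2)** Let $\theta\in\mathbb R^m$, $m\ge10$, be Gaussian with covariance at most $I/m$ and of trace at least $1/2$. Then $\mathbb P(\|\theta-y\|\le1/4)\le e^{-m/20}$ for every $y$. Indeed, $\|\theta-y\|$ is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its mean is at least $\sqrt{1/2-1/m}\ge0.6$, and Gaussian concentration applies.

### A. Analysis of the Two Algorithms

**Proof of Lemma 1.** Smoothness gives $|Y_l-\langle\nabla f_i(x),u_l\rangle|\le L\mu\|u_l\|^2/2$. Let $\hat U$ be $U$ with normalized columns. Then
$$\|\hat g-P_U\nabla f_i(x)\|^2\le\mathrm{tr}\big((\hat U^\top\hat U)^{-1}\big)\cdot\frac{L^2\mu^2}4\sum_l\|u_l\|^2,$$
and the two factors are independent. A diagonal entry of the inverse is the reciprocal of the squared distance from one column to the span of the others. This squared distance is $\mathrm{Beta}(\frac{d-k+1}2,\frac{k-1}2)$, so the entry has mean $(d-2)/(d-k-1)\le8$. The expectation is at most $2L^2\mu^2k^2d\le\varrho^2$. ∎

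**Proof of Lemma 2.** Let $\mathcal E=\frac1n\sum_i\|\phi_i-\nabla f_i(x_0)\|^2$, which is initially at most $\sigma^2$. We have $\mathbb EP_U=(k/d)I$, and the error of $\hat g$ lies in the range of $U$. So after one snapshot call, the conditional mean of $\mathcal E$ is at most $(1-\frac1{4n})\mathcal E+\varrho^2/n$. At the end of the snapshot,
$$\mathbb E\mathcal E\le\epsilon/200+4\varrho^2.$$
Write $S=\sum_{t<M}\mathbb E\|x_{t+1}-x_t\|^2$.

*Algorithm 1.* If $\hat g$ is replaced by $P_U\nabla f_i(x_t)$, then $v_t$ is conditionally unbiased, with variance at most $\frac8b(L^2\|x_t-x_0\|^2+\mathcal E)$. This replacement changes $v_t$ by at most $16\varrho^2$ in mean square. Since $\sum_t\mathbb E\|x_t-x_0\|^2\le M^2S/2$, the left side of (3) is at most $L^2S+M(2\mathbb E\mathcal E+32\varrho^2)$.

*Algorithm 2.* Let $G_{\ell,c}$ be the average of $\nabla f(x_t)$ over $I(\ell,c)$, and put $D_{\ell,c}=G_{\ell,c}-G_{\ell+1,\lfloor c/2\rfloor}$. For $0\le t<M$,
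$$\nabla f(x_t)=\nabla f(x_0)+\sum_{\ell<\ell_*}D_{\ell,\lfloor t/2^\ell\rfloor}.$$
Let $E^\circ_{\ell,c}$ be (2) with each $\hat g$ replaced by the exact projected gradient at the same point.

Draw the randomness of every job in advance. Job $(\ell,c)$ is first used in $v_{c2^\ell}$. Its randomness therefore affects neither the iterates up to time $c2^\ell$ nor any other job that ends by then. By rotation invariance, the projection in (2) has mean $\delta I$. Thus $E^\circ_{\ell,c}-D_{\ell,c}$ has mean zero given all other randomness, and the errors of different jobs are uncorrelated.

The summands for different indices are conditionally independent. If $\mathrm{diam}$ is the diameter of the iterates in the job's two windows, its conditional variance is at most
$$\frac{L^2\,\mathrm{diam}^2}{n\pi_\ell^2\delta}=\frac{L^2\,\mathrm{diam}^2}{64\cdot4^\ell\Lambda}.$$
The windows used at time $t$ lie in $(t-4\cdot2^\ell,t]$. Cauchy–Schwarz gives $\sum_t\mathbb E\,\mathrm{diam}^2\le16\cdot4^\ell S$. Since $\ell_*\le\Lambda$, the variances sum over $t$ and $\ell$ to at most $L^2S/4$.

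The number of summands in (2) is binomial with mean $n\pi_\ell^2\ge1$, so its second moment is at most $2(n\pi_\ell^2)^2$. Lemma 1 and the triangle inequality give $\mathbb E\|E_{\ell,c}-E^\circ_{\ell,c}\|^2\le8\varrho^2/\delta^2$. Hence the left side of (3) is at most
$$3L^2S/4+3M(\mathbb E\mathcal E+8\varrho^2\Lambda^2/\delta^2).\qquad∎$$

**Proof of Theorem 1.** Put $s_t=x_{t+1}-x_t$. The proximal step satisfies $\psi(x_{t+1})+\langle v_t,s_t\rangle+4L\|s_t\|^2\le\psi(x_t)$. Smoothness and Young's inequality give
$$F(x_{t+1})\le F(x_t)-3L\|s_t\|^2+\frac1{2L}\|v_t-\nabla f(x_t)\|^2.$$
Sum over all $T$ steps and apply (3). This yields $L^2\sum_t\mathbb E\|s_t\|^2\le0.4L\Delta+0.2T\nu$. The proximal map is nonexpansive, so $\|g_\eta(x_t)\|\le4L\|s_t\|+\|v_t-\nabla f(x_t)\|$. It follows that
$$\frac1T\sum_t\mathbb E\|g_\eta(x_t)\|^2\le\frac{14L\Delta}T+9\nu\le\epsilon.$$

An epoch of Algorithm 1 costs $O(n\Lambda')$ calls. In Algorithm 2 we have $-\ln(1-\pi_\ell)\le2\pi_\ell$, so each level costs at most $4nM\pi_0$ calls per epoch in expectation. If there is any level, then $M\pi_0=\pi_{\ell_*}\le1$. An epoch therefore again costs $O(n\Lambda')$, and $M>\frac1{16}\sqrt{n\delta/\Lambda}$. Multiplying by the number of epochs proves both claims. ∎

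### B. The Hard Instance

We work in normalized units, start at the origin, and rescale in Section D. Let $J\ge2$ be an integer, and set
$$h=\lfloor\log_2\sqrt n\rfloor,\qquad\gamma=c_1/\Lambda,\qquad r=\lceil200\ln d\rceil,\qquad\vartheta=\frac1{50\sqrt n},$$
where $c_1$ is a small absolute constant.

A **stage** is a pair $v=(j,\ell)$ with $1\le j\le J$, $0\le\ell\le h$ and $2^\ell\mid j$. Its radius is $R_v=2^\ell$. Stages are ordered lexicographically, and $v^-$ is the predecessor of $v$. There are at most $2J$ stages, and $\sum_vR_v\le\Lambda J$.

Write $x=(y,(z_v)_v)$ with $z_v\in\mathbb R^r$ and $y\in\mathbb R^m$. We will take $J\le L\Delta/\epsilon$. Then (4) ensures
$$d-m\le\vartheta d,\qquad m\ge Cn\ln d.\tag{5}$$

#### The common function

Let $\Phi(t)$ equal $1$ for $t\le1$, $\cos^2(\pi(t-1)/2)$ on $[1,2]$, and $0$ for $t\ge2$. Then $\Phi'=-\pi\sqrt{\Phi(1-\Phi)}$.

**Lemma 3.** *Let $q_v=\Phi(\|z_v-c_v\|/\rho_v)$ depend on disjoint blocks of variables, with all $\rho_v\ge\rho$. Put $w_v=(1-q_v)\prod_{v'<v}q_{v'}$. For every unit vector $e$,*
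$$\sum_vw_v\le1,\qquad\sum_v|\partial_ew_v|\le C/\rho,\qquad\sum_v|\partial_e^2w_v|\le C/\rho^2.$$

*Proof.* Take independent $X_v\sim\mathrm{Bernoulli}(q_v)$. Then $w_v$ is the probability that the first zero is at $v$. So every sum $\sum_v\pm w_v$ has the form $\mathbb E\varphi(X)$ with $|\varphi|\le1$.

Put $Z_v=\partial_eq_v\,(X_v-q_v)/(q_v(1-q_v))$, with $Z_v=0$ if $q_v\in\{0,1\}$. These variables are independent and centered, and $\sum_v\mathbb EZ_v^2\le\pi^2/\rho^2$. The first derivative of $\mathbb E\varphi$ is $\mathbb E[\varphi\sum_vZ_v]$. The second is $\mathbb E[\varphi\sum_{v\ne v'}Z_vZ_{v'}]$ plus a term of size at most $2\sum_v|\partial_e^2q_v|\le C/\rho^2$. Cauchy–Schwarz completes the proof. ∎

Draw independent vectors $p_v\sim\mathcal N(0,I_r/r)$ and $\theta_j\sim\mathcal N(0,I_m/m)$. With $\zeta_v=z_v/R_v$, define the gates
$$q_v=\Phi(16\|\zeta_v-p_v\|),\qquad\bar q_v=\Phi(8\|\zeta_v-p_v\|),\qquad e_j=\Phi(16\|y-\theta_j\|).$$
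Note that $q_v>0$ implies $\bar q_v=1$. Let $w_v$ be as in Lemma 3, and put
$$\Gamma_p(\zeta)=\Phi(\|\zeta\|/3)\Big(\tfrac12\|\zeta\|^2-\langle p,\zeta\rangle\Big)-30,\qquad H(\zeta)=\int_0^{\|\zeta\|}\min\{1,(t-2)_+\}\,dt.$$
If $\|p\|\le2$, then $-32\le\Gamma_p\le0$ and its first two derivatives are bounded. Moreover, $\nabla\Gamma_p(\zeta)=\zeta-p$ for $\|\zeta\|\le3$.

For a large absolute constant $K\ge128$, define
$$\begin{aligned}f^0(x)={}&KH(y)+K\sum_vR_v\big(H(\zeta_v)-q_v\big)\\&+\sum_{v=(j,0)}w_v\big(\Gamma_{\theta_j}(y)+e_j\Gamma_{p_v}(\zeta_v)\big)+\sum_{v:R_v>1}q_{v^-}R_v\Gamma_{p_v}(\zeta_v).\end{aligned}\tag{6}$$
At stage $(j,0)$, this function guides $y$ to $\theta_j$, and only there does it reveal $p_{(j,0)}$.

**Lemma 4.** *Suppose that all $p_v$ and $\theta_j$ have norm at most $2$. Then $\|\nabla^2f^0\|\le C$, $\|\nabla f^0\|\le C\sqrt J$, $f^0(0)\le0$ and $f^0\ge KH(y)-C\Lambda J$. Moreover, $\|\nabla f^0(x)\|>1/100$ whenever $q_v(x)=0$ for the last stage $v$.*

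*Proof.* Lemma 3 bounds the derivatives of the sum containing $w_v$. The other sums have block tridiagonal Hessians with bounded blocks, because $R_v\le2R_{v^-}$, and each block of their gradients is bounded. The bounds on values follow from $\sum_vR_v\le\Lambda J$.

For the last claim, suppose that $\|\nabla f^0(x)\|\le1/100$. When $\zeta_v\ne p_v$, differentiate in $z_v$ along the unit vector parallel to $\zeta_v-p_v$. There are three contributions.

- *The gate.* The sum containing $w_v$ is multilinear in the gates, with values in $[-64,0]$. The last sum in (6) is nonincreasing in each gate. Thus $\partial f^0/\partial q_v\le-KR_v/2$, and the gate contributes at least $K\sqrt{q_v(1-q_v)}$.
- *The term $H$.* Its contribution is nonnegative. It is at least $K/5$ if $\|\zeta_v\|\ge3$.
- *The term $\Gamma_{p_v}$.* Let $\lambda_v=w_ve_j$ for $v=(j,0)$, and $\lambda_v=q_{v^-}$ otherwise. The contribution is $\lambda_v\|\zeta_v-p_v\|$ if $\|\zeta_v\|\le3$. It is always at least $-C_0$, with $C_0$ independent of $K$.

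For large $K$, it follows that $\|\zeta_v\|<3$ for all $v$, and that
$$\|\nabla_{z_v}f^0\|\ge K\sqrt{q_v(1-q_v)}+\lambda_v\|\zeta_v-p_v\|.\tag{7}$$
Squaring and summing gives $\sum_v\min\{q_v,1-q_v\}\le K^{-2}$.

Let $v$ be the first stage with $q_v<1/2$. Then $w_v\ge1-K^{-2}$ and $\|\zeta_v-p_v\|>1/16$. By (7), $\lambda_v<1/2$. This forces $v=(j,0)$ and $e_j<1$, so $\|y-\theta_j\|>1/16$.

Now differentiate in $y$ along the unit vector parallel to $y-\theta_j$. Choose $C_0$ to bound also the $y$-gradients of the brackets multiplying the weights in (6). If $\|y\|\ge3$, the derivative is at least $K/5-C_0$. Otherwise it is at least $w_v/16-C_0(1-w_v)$, because $e_j$ is nonincreasing in this direction and $\Gamma_{p_v}\le0$. Both bounds exceed $1/100$ for large $K$, a contradiction. ∎

#### The component noise

For $0\le\ell\le h$, divide $\{1,\dots,J\}$ into the **blocks** $I(\ell,c)\cap[J]$ with $1\le c\le\lceil J/2^\ell\rceil$. Draw independent vectors $a_{i,\ell,c}\sim\mathcal N(0,\gamma^24^\ell I_m/m)$. With $\bar q=0$ for a stage that does not exist, put
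$$W_{\ell,c}=(1-\bar q_{(c2^\ell,\ell)})\prod_{1\le c'<c}\bar q_{(c'2^\ell,\ell)}.$$
The components are
$$\tilde f_i=f^0+\xi_i,\qquad\xi_i(x)=\sum_{\ell=0}^h\Phi\Big(\frac{\|y\|}{6\cdot2^\ell}\Big)\sum_cW_{\ell,c}\,\langle a_{i,\ell,c},y\rangle.$$
Let $\tilde f$ be their average.

**Lemma 5.** *With probability at least $0.99$, for an absolute constant $C_1$,*
$$\|\nabla^2\tilde f_i\|\le C_1,\qquad\|\nabla\tilde f_i\|\le C_1(\sqrt J+\gamma\sqrt n),\qquad\tilde f(0)-\inf\tilde f\le C_1\Lambda J,$$
*and $\|\nabla\tilde f\|>1/200$ wherever the last gate $q_v$ vanishes.*

*Proof.* By Gaussian norm concentration and (5), with probability at least $0.99$ the hypothesis of Lemma 4 holds and, for all indices,
$$\|a_{i,\ell,c}\|\le2\gamma2^\ell,\qquad\Big\|\frac1n\sum_ia_{i,\ell,c}\Big\|\le\frac{2\gamma2^\ell}{\sqrt n}.$$
Apply Lemma 3 with $\rho=2^\ell/8$. Level $\ell$ of $\xi_i$ has gradient at most $C\gamma2^\ell$ and Hessian at most $C\gamma$. Summing over levels gives the first two bounds.

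The average $\bar\xi$ has gradient at most $C\gamma$, which is below $1/200$ for small $c_1$. Since $\bar\xi$ vanishes at $y=0$, we get $KH(y)+\bar\xi\ge-1$. Lemma 4 gives the remaining claims. ∎

### C. Information Revealed by the Calls

Consider an algorithm that makes $N\le d^2$ extended calls, and fix its random seed.

#### Dividing the calls into phases

Let $\tau=\lceil b_*/\Lambda\rceil$. For call $s$, let $\alpha_s$ be the largest $\ell\in\{0,\dots,h\}$ such that its index does not occur in the preceding $2^\ell\tau$ calls. Let $\beta_s$ be the largest $\ell$ in this range such that its index occurs there at most once. Use the value $-1$ if no level qualifies.

Put $A_s=\gamma2^{\alpha_s}$ and $B_s=\gamma2^{\beta_s}$, interpreted as $0$ at level $-1$. Then $A_s\le B_s$. Define the **cost** of the call by
$$\chi_s=\frac1{b_*}+\frac{\delta+n^{-1/2}}{1+A_s}+\frac1{(1+A_s)(1+B_s)}.\tag{8}$$
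Divide the calls into consecutive **phases**. A phase ends after $\tau$ calls, or immediately after the call that brings its total cost above a small absolute constant $c_2$. This division depends only on the indices.

**Lemma 6.** *If $N\le c_3b_*J/\Lambda^2$ for a small absolute constant $c_3$, then there are at most $J$ phases with probability at least $0.99$.*

*Proof.* Put $\kappa_\ell=2^{\ell+1}\tau/n$ for $-1\le\ell<h$, and $\kappa_h=1$. A union bound over one earlier call, or over two distinct earlier calls, gives
$$\mathbb P(\alpha_s=\ell)\le\kappa_\ell,\qquad\mathbb P(\alpha_s=\ell,\ \beta_s=\ell')\le\kappa_\ell\kappa_{\ell'}.$$
Hence $\mathbb E(1+A_s)^{-1}\le X$ and $\mathbb E[(1+A_s)^{-1}(1+B_s)^{-1}]\le X^2$, where
$$X=\frac{2\Lambda\tau}{\gamma n}+\frac2{\gamma\sqrt n}\le\frac{C\Lambda b_*}n.$$
Since $b_*\ge\sqrt n$, $\delta b_*^2\le n$ and $b_*^3\le n^2$, we obtain $\mathbb E\chi_s\le C\Lambda^2/b_*$.

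The number of completed phases is at most $N/\tau+\sum_s\chi_s/c_2$. Its mean is at most $CN\Lambda^2/b_*$, and Markov's inequality finishes the proof. ∎

#### Small singular values

In this subsection and the next, a direction or base point inside an inner product or matrix means its $y$-part.

**Lemma 7.** *With probability at least $0.99$, the following holds for every set of $p\in\{1,2\}$ calls. Their $m\times pk$ matrix $U$ of directions satisfies $\|U\|\le4\sqrt m$. Split its columns in any way into $U_1$ and $U_2$. Let $\Pi$ project onto the orthogonal complement of the columns of $U_2$ and any four further vectors. Then, for every $t>0$, the number of eigenvalues of $U_1^\top\Pi U_1/m$ below $t^2$ is at most*
$$4+(pk-d+2td+4\vartheta d)_+.\tag{9}$$

*Proof.* Apply (G1) with deviation $\vartheta\sqrt m$ to every such $U$ and every initial set of its columns. By (5), a union bound gives all these estimates with probability at least $0.99$. They include the norm bound.

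The first $\min\{pk,\lfloor m(1-2t-2\vartheta)\rfloor_+\}$ columns, if there are any, have least singular value at least $t\sqrt m$. By interlacing and (5), $U^\top U/m$ has at most $(pk-d+2td+4\vartheta d)_+$ eigenvalues below $t^2$.

Suppose that $\|\Pi U_1a\|<t\sqrt m\|a\|$ for all nonzero $a$ in a subspace of dimension $r'$. Write $\Pi U_1a=U_1a+U_2a'+Va''$, where $V$ holds the four vectors and $a',a''$ are linear in $a$. The condition $a''=0$ leaves a subspace of dimension at least $r'-4$. On it, $\|U(a,a')\|<t\sqrt m\|(a,a')\|$. The min-max principle gives (9). ∎

#### The truncated run

Fix indices and directions for which the conclusions of Lemmas 6 and 7 hold. In the **truncated run**, calls in phase $j$ are answered after setting $e_j=0$ and $q_v=\bar q_v=0$ for all $v\ge(j,0)$.

The truncated function involves only the vectors $p_v$ with $v<(j,0)$, the vectors $\theta_1,\dots,\theta_j$, and the noise of blocks that have started by phase $j$. It depends on $\theta_j$ only through the term
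$$-\omega(x)\langle\theta_j,y\rangle,\qquad\omega(x)=\Phi(\|y\|/3)\prod_{v<(j,0)}q_v.$$
Call a block **current** if it contains $j$. If $\omega(x)\ne0$, then $\|y\|<6$ and all earlier gates $\bar q_v$ equal one. Consequently,
$$\text{if }\omega(x)\ne0,\text{ every current term }\langle a_{i,\ell,c},y\rangle\text{ has coefficient exactly }1.\tag{10}$$

**Lemma 8.** *In the truncated run, each point evaluated in phase $j$ satisfies $\|y-\theta_j\|\le1/4$ with probability at most $e^{-m/20}$.*

*Proof.* Fix a call in phase $j$. Condition on all $p_v$ and on $\theta_1,\dots,\theta_{j-1}$, and write $\theta=\theta_j$.

*Step 1: reduction to fixed observations.* Every earlier answer is an affine function of the Gaussian vector $(\theta,(a_{i,\ell,c}))$, with coefficients determined by the preceding answers. By induction on the answers, the posterior is Gaussian. Its covariance is the one obtained by treating the realized coefficients as fixed in advance, and we treat them so from now on.

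For a family $\mathcal D$ of linear observations, put
$$\mathrm{ex}(\mathcal D)=m-m\,\mathrm{tr}\,\mathrm{Cov}(\theta\mid\mathcal D).$$
By (G2), it suffices to prove that the earlier answers have $\mathrm{ex}\le m/2$.

Adding observations can only increase $\mathrm{ex}$. For data $\sqrt mD\theta+\mathcal N(0,\Sigma)$,
$$\mathrm{ex}=\mathrm{tr}\big[Z(I+Z)^{-1}\big]=\mathrm{tr}\big[DD^\top(DD^\top+\Sigma)^{-1}\big],\qquad Z=D^\top\Sigma^{-1}D.\tag{11}$$
For families that are independent given $\theta$, the matrices $Z$ add. Since $\mathrm{tr}[Z_1(I+Z_1+Z_2)^{-1}]\le\mathrm{tr}[Z_1(I+Z_1)^{-1}]$, the quantity $\mathrm{ex}$ is subadditive over such families. Singular $\Sigma$ is handled by adding a multiple of the identity and letting it tend to zero.

*Step 2: enlarging the data.* Call a direction **active** if it was used in the present phase and $\omega\ne0$ at its evaluation point. Reveal the following.

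1. The numbers $\langle\theta,y\rangle$ for all base points $y$ used so far in the present phase.
2. All noise vectors of finished blocks.
3. For each current vector $a_{i,\ell,c}$, its inner products with the base points and inactive directions of the earlier calls to $i$ within that block.
4. For each active direction $u$ of a call to $i$, the number $-\omega\langle\theta,u\rangle+\sum_\ell\langle a_{i,\ell,c},u\rangle$. The sum runs over the current blocks, and $\omega$ is taken at the evaluation point.

By (10), these data determine all earlier answers. Item 1 has $\mathrm{ex}\le2\tau\le m/4$. The other items split by component into families that are independent given $\theta$. Components not yet called in the present phase contribute nothing.

*Step 3: one component.* Let $s$ be the latest call to $i$ so far in the present phase. We omit the subscript $s$ and prove
$$\mathrm{ex}_i\le Cd\chi.\tag{12}$$
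If $B<1$, then $\chi\ge1/4$ and (12) is trivial. So assume $B\ge1$.

A level-$\ell$ block spans at most $2^\ell\tau$ calls. Thus the current level-$\beta$ block, and in particular the present phase, contains at most two calls to $i$ so far. If $\alpha\ge0$, the current level-$\alpha$ block contains exactly one.

Let $U_1$ hold the active directions for $i$. Given item 3, the noise in item 4 has covariance
$$\Sigma=\sum_{\ell=0}^h\gamma^24^\ell\,U_1^\top\Pi_\ell U_1/m,$$
where $\Pi_\ell$ projects away from the vectors used in item 3 at level $\ell$. The signal covariance is at most $16I$ by Lemma 7. The last expression in (11) is increasing in $DD^\top$. So, if $\mathcal C(t)$ counts the eigenvalues of $\Sigma$ below $t^2$,
$$\mathrm{ex}_i\le16\,\mathrm{tr}(I+\Sigma)^{-1}=32\int_0^\infty\frac{\mathcal C(t)\,t}{(1+t^2)^2}\,dt.\tag{13}$$
Apply (9) to the summand at level $\beta$ and, when $A>0$, to the summand at level $\alpha$. This gives
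$$\mathcal C(t)\le4+d(\delta+4\vartheta+2t/B),\tag{14}$$
$$\mathcal C(t)\le4+(k-d+4\vartheta d+2td/A)_+.\tag{15}$$

Suppose first that $k\le3d/4$. By (15), $\mathcal C(t)\le4$ for $0<t\le A/16$. Using (14) on the rest of the integral,
$$\mathrm{ex}_i\le C+Cd\Big(\frac{\delta+\vartheta}{1+A}+\frac1{B(1+A)}\Big).$$
This implies (12), because $B\ge1$ and $d\ge b_*$.

Now suppose that $k>3d/4$. Then $\delta>1/2$ and $\vartheta\le1/b_*$. If $A<1$, then $\chi\ge1/4$ and (12) is trivial. Otherwise, (13) and (15) give $\mathrm{ex}_i\le C(1+\vartheta d+d/A)$, which again implies (12).

*Step 4: summation.* The phase has not ended before the call under consideration, so its earlier calls have total cost at most $c_2$. By subadditivity, $\mathrm{ex}\le m/4+Cdc_2\le m/2$ when $c_2$ is small enough. ∎

### D. Proof of Theorem 2

Take $J=\lfloor c_4L\Delta/(\epsilon\Lambda)\rfloor$ and $N=\lfloor c_3b_*J/\Lambda^2\rfloor$, where $c_4$ is a small absolute constant. By (4), $J\ge2$ and $1\le N\le d^2$. Also, $N$ is at least a constant multiple of $b_*L\Delta/(\epsilon\Lambda^3)$.

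First consider an algorithm limited to $N$ calls. Fix its seed, and fix indices and directions as in Section C. Call a point **safe in phase $j$** if
$$\|y-\theta_j\|>1/4\qquad\text{and}\qquad\|\zeta_v-p_v\|>1/4\ \text{ for all }v\ge(j,0).$$
At a safe point, the true and truncated functions agree.

In the truncated run, the points of phase $j$ are independent of each $p_v$ with $v\ge(j,0)$. There are at most $J$ phases, so the output is independent of the last $p_v$. By (G2) and Lemma 8, all evaluated points are safe and the last gate vanishes at the output, except with probability at most
$$(N(k+2)+1)\big(2Je^{-r/20}+e^{-m/20}\big)\le0.01.$$
On this event the true and truncated runs coincide, by induction on the calls.

Together with Lemmas 5, 6 and 7, this shows the following. With probability at least $0.9$ over the instance and the run, the bounds of Lemma 5 hold and the output satisfies $\|\nabla\tilde f\|>1/200$.

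Now rescale. Put $G=400\sqrt\epsilon$, $\lambda=C_1G/L$ and
$$f_i(x)=G\lambda\,\tilde f_i(x/\lambda).$$
An extended call to $f_i$ is equivalent to one to $\tilde f_i$, because the radii are unrestricted. On the event of Lemma 5, each $f_i$ is $L$-smooth, and the gap is at most $C_1^2G^2\Lambda J/L\le\Delta$. Moreover,
$$\|\nabla f_i\|\le C_1G(\sqrt J+\gamma\sqrt n)\le\sigma$$
by the first condition in (4), provided that $c_1$ and $c_4$ are small. By averaging, every $N$-call algorithm has a fixed admissible instance on which its output satisfies $\|\nabla f\|^2>4\epsilon$ with probability at least $0.9$.

Finally, suppose that an algorithm makes at most $N/10$ calls in expectation on every admissible instance. Stopping it after $N$ calls changes its output with probability at most $0.1$. On the instance found for the stopped algorithm, the original algorithm therefore has $\mathbb E\|\nabla f\|^2\ge0.8\cdot4\epsilon>\epsilon$, so it is not $\epsilon$-accurate. ∎
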